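\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcU}{\mathcal U}
\newcommand{\ett}{\mathbf 1}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{On the Price of a Small Switching Cost\\ in an Optimal Switching Problem with Random Lag}
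\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a production unit whose start-ups take a random time and can be cancelled and begun again, and we ask how much value is lost to a small cost $c$ per start command. We treat one unit without failures or discounting. The lag is a positive constant plus an exponential variable. The revenue rate is a convex, non-decreasing, sign-changing function of a Brownian motion stopped at an upper level. In the long-horizon limit the loss is of exact order $c^{1-1/p}$, where $p\in(8,9)$ solves an equation in Hermite functions and does not depend on the data. Numerically $1-1/p\approx0.876$, whereas the classical exponent without lag is $2/3$. We also show that allowing at most $k$ start commands loses an amount of order $k^{1-p}$, and that no optimal control exists when $c=0$.
\end{abstract}

\section{Introduction}
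In the two-modes optimal switching problem an operator turns a production unit on and off in response to a random signal $X$. The unit earns $\psi(X_t)$ per unit of time while it operates, and each start costs $c$. If $\alpha_t\in\{0,1\}$ is the operation mode and $N_T$ is the number of start commands up to time $T$, the value of the problem is
\begin{equation}\label{ekv:V}
V_c(T):=\sup\E\bigg[\int_0^T\psi(X_t)\alpha_tdt-cN_T\bigg].
\end{equation}

The model goes back to~\cite{Brennan}, and general existence results were obtained in~\cite{HamJean,DHP}. For a diffusion signal, the effect of a small cost is classical. A hysteresis band of width $\varepsilon$ around a simple zero of $\psi$ wastes revenue of order $\varepsilon^2$ and produces of the order of $1/\varepsilon$ switches. Balancing the two gives the band of width $c^{1/3}$ found in~\cite{Dixit}, and a loss of order $c^{2/3}$. The same balance gives $c^{1/2}$ when a continuous decision tracks a target under quadratic loss~\cite{Cohen}. A recent error bound for vanishing switching costs in a finite horizon model is given in~\cite{HaJeon}.

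Deterministic lags have been studied in~\cite{BarIlan,BayEgami,OksSulem,Bruder,LimFEED}, and impulse control with random lags in~\cite{Bergault}. In~\cite{Costeniuc} a decision is implemented only if the signal stays beyond a fixed level throughout the delay. The work closest to ours is that of Perninge~\cite{RandLag}, who formulated the switching problem with random lag and proved existence of an optimal control when every loop of switches has a positive cost. That model has three features which matter here. The intensity with which a unit comes on depends on the age of the start command. An off command takes effect at once, also during start-up. Finally, the revenue depends on the operation mode and not on the command. The operator can thus reset the start-up clock by giving an off command and a new start command, and the only direct charge for doing so is the switching cost.

The aim of this article is to find out what happens when that charge becomes small. A lag that is bounded below limits the number of completed start-ups, which suggests a loss of order $c$. On the other hand, the commands follow a Brownian signal, which suggests $c^{2/3}$. Both guesses turn out to be wrong.

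We consider one unit that does not fail, with no discounting. The signal is a Brownian motion stopped at an upper level, $\psi$ is convex and changes sign from negative to positive, and the lag is a constant $d>0$ plus an exponential variable (Assumption~\ref{ass:main}). Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{ekv:main}
\lim_{T\to\infty}\big(V_0(T)-V_c(T)\big)\asymp c^{1-1/p}\qquad\text{as }c\searrow0,
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. Here $p$ is the unique number in $(8,9)$ for which the Hermite functions $H_q$ satisfy
\begin{equation}\label{ekv:p}
H_p(\kappa)=\kappa^p,\qquad\text{where $\kappa$ is the second largest zero of }H_{p-2}.
\end{equation}
Numerically $p\approx8.05$. The exponent does not depend on $\psi$, on the parameters of the lag or on the stopping level. In the same long-horizon problem, a nearly optimal operator gives on average of the order of $c^{-1/p}$ start commands, and no control is optimal when $c=0$. Limiting the number of commands to $k$, which is the approximation used in the existence proof of~\cite{RandLag}, loses an amount of order $k^{1-p}$. We are not aware of an earlier sharp small-cost rate for optimally cancelled start-ups, or of an earlier appearance of the number $p$.

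The exponent cannot be read off from a Taylor expansion of the data. At $c=0$ the value of a pending start-up solves a parabolic obstacle problem whose obstacle is its own trace at age zero. This problem has a self-similar solution of the second kind, in the sense of~\cite{Barenblatt}, of degree $p$. The link between square-root boundaries and Hermite functions is classical~\cite{Shepp}. The self-similar solution changes sign, so that its multiples are not ordered and cannot serve as barriers in the usual way. We combine instead the sliding method~\cite{BerNir} with a crossing argument in the spirit of Sturm's theory of zeros~\cite{Angenent}.

Section~\ref{sec:prel} states the problem and constructs $p$. In Section~\ref{sec:ver} we prove a verification theorem that expresses the loss of any control in terms of a triple of functions, and in Section~\ref{sec:exist} we show that such a triple exists. Section~\ref{sec:bdry} compares it with the self-similar solution. The asymptotics of the value are derived in Section~\ref{sec:value}.

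\section{Preliminaries}\label{sec:prel}
Fix $r>0$ and $x_0<r$, and let $I:=(-\infty,r]$. The signal is $X_t:=x_0+B_{t\wedge\zeta}$, where $B$ is a standard Brownian motion and $\zeta$ is the first time that $x_0+B$ hits $r$. We write $\E_x$ and $\Prob_x$ when $X$ starts in $x$ instead. For $h\geq0$ we have
\begin{equation}\label{ekv:green}
\E_x\bigg[\int_0^\zeta h(X_t)dt\bigg]=2\int_{-\infty}^r\big(r-(x\vee z)\big)h(z)dz.
\end{equation}
The following is assumed throughout.

\begin{ass}\label{ass:main}
\begin{enumerate}[(i)]
\item The function $\psi:I\to\R$ is convex, Lipschitz and negative on $(-\infty,0)$, with $\psi(0)=0$ and $\psi(r)=1$.
\item A start-up of age $a$ is completed with intensity $\lambda\ett_{[a\geq d]}$, where $d,\lambda\in(0,\infty)$.
\end{enumerate}
\end{ass}

Such a $\psi$ is non-decreasing, and $\psi(r)=1$ is only a normalization. The basic example is $\psi(x)=x/r$. The intensity is not Lipschitz in the age, as is required in~\cite{RandLag}, but we use no result from that paper.

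A control $u$ is defined on a probability space with a filtration $\bbG=(\mcG_t)_{t\geq0}$ in which $B$ is a Brownian motion. It consists of $\bbG$-stopping times $\sigma_1\leq\tau_1\leq\sigma_2\leq\tau_2\leq\cdots$ in $[0,\infty]$ with $\sigma_j\to\infty$. Start commands are given at the $\sigma_j$ and off commands at the $\tau_j$. The $j^{\rm th}$ start-up is completed at a stopping time $\eta_j\in(\sigma_j+d,\tau_j]\cup\{\infty\}$ such that
\[
\ett_{[\eta_j\leq t]}-\lambda\int_0^t\ett_{[\sigma_j+d<s\leq\tau_j\wedge\eta_j]}ds
\]
is a $\bbG$-martingale. This covers every non-anticipating rule for an operator who observes the signal and the operation mode, when the lags are independent of each other and of $B$. We use the following notation:
\begin{itemize}
\item $\mcU$ is the class of all controls and $N:=\#\{j:\sigma_j<\infty\}$.
\item $Z_t\in\{\off\}\cup[0,d]\cup\{\on\}$ is the state of the unit. It equals the capped age $(t-\sigma_j)\wedge d$ on $[\sigma_j,\tau_j\wedge\eta_j)$, it equals $\on$ on $[\eta_j,\tau_j)$, and it equals $\off$ otherwise. We put $\alpha_t:=\ett_{[Z_t=\on]}$.
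\item $Z^j$ is the state from which the unit is turned off at $\tau_j<\infty$. Thus $Z^j=\on$ if $\eta_j\leq\tau_j$, and $Z^j=(\tau_j-\sigma_j)\wedge d$ otherwise.
\item $C$ is a positive constant that may change from line to line. It depends only on $\psi,d,\lambda,r$ and $x_0$, as do the constants in $\asymp$.
\end{itemize}
Since $V_c(T)$ is unbounded in $T$, we work with the regret
\[
\mcR(u):=\E\bigg[\int_0^\infty\big(\psi^+(X_t)-\psi(X_t)\alpha_t\big)dt\bigg],\qquad
\mcR_c:=\inf_{u\in\mcU}\big\{\mcR(u)+c\,\E[N]\big\},
\]
where the integrand is non-negative and $0\cdot\infty:=0$.

\medskip
\noindent\textbf{Problem 1.} Find the order of $\mcR_c-\mcR_0$ as $c\searrow0$.
\medskip

This is the quantity in~\eqref{ekv:main}:

\begin{prop}\label{prop:horizon}
For every $c\geq0$ we have $\mcR_c<\infty$ and $V_0(T)-V_c(T)\to\mcR_c-\mcR_0$ as $T\to\infty$.
\end{prop}

\begin{proof}
By~\eqref{ekv:green}, staying off until $\zeta$ and then starting once costs at most $C+c$, from any initial point. Let $\mcR_c(T):=\E[\int_0^T\psi^+(X_t)dt]-V_c(T)$. This is the least cost accumulated on $[0,T]$, so $\mcR_c(T)\leq\mcR_c$. For $T\geq1$, take a control whose cost on $[0,T]$ is at most $\mcR_c(T)+1/T$. Regret accrues at rate one while $X=r$ and $\alpha=0$. Hence there is a $t\in[T/2,T]$ with
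\[
\Prob[(X_t,\alpha_t)\neq(r,1)]\leq\Prob[\zeta>T/2]+2(\mcR_c+1)/T.
\]
Follow the control until $t$. If $(X_t,\alpha_t)=(r,1)$, give no further command. Otherwise turn the unit off and start it once at $\zeta\vee t$. This shows that $\mcR_c\leq\mcR_c(T)+o(1)$.
\end{proof}

We write $\mcL:=\partial_a+\frac12\partial_{xx}$. It\^o's formula applies to $U(x+B_t,a+t)$ when $U$ is Lipschitz and $U_{xx}$ is locally bounded~\cite[Section 2.10]{Krylov}. We also use three standard facts about a continuous function $U$ on a box $[x-\varepsilon,x+\varepsilon]\times[a,a+\varepsilon']$; see~\cite{Lieberman}. Note that the bottom of the box is the final time for $\mcL$.
\begin{itemize}
\item If $\mcL U\leq0$ in the interior and $U\geq U(x,a)$, then $U$ is constant on the box (the strong maximum principle).
\item If $\mcL U=0$ in the interior, then $U(\cdot,a)$ is real analytic on $(x-\varepsilon,x+\varepsilon)$.
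\item A family for which $U$ and $\mcL U$ are uniformly bounded is equicontinuous away from the top and the lateral sides.
\end{itemize}
A function on an interval is quasi-convex if its sublevel sets are intervals, and quasi-concave if its negative is quasi-convex.

\subsection{The exponent}
For $q\in\R$, the Hermite function $H_q$ is the solution of $H''-zH'+qH=0$ with $H_q(z)\sim z^q$ as $z\to\infty$. Thus $e^{-z^2/4}H_q(z)$ is the parabolic cylinder function of index $q$, and for $q\in\mathbb N$ we get the monic Hermite polynomials. The function is jointly analytic in $(q,z)$ and satisfies~\cite[Chapter 12]{NIST}
\begin{equation}\label{ekv:rec}
H_q'=qH_{q-1},\qquad H_{q+1}(z)=zH_q(z)-qH_{q-1}(z).
\end{equation}

\begin{lem}\label{lem:p}
Equation~\eqref{ekv:p} has a solution with $p\in(8,9)$ and $\kappa>0$.
\end{lem}

\begin{proof}
The function $\phi=e^{-z^2/4}H_q$ solves $\phi''=(z^2/4-q-1/2)\phi$ and decays at $+\infty$. Its zeros are therefore simple and smaller than $2\sqrt{q+1/2}$. By Sturm's comparison theorem, for $q\in[6,7]$ the second largest zero $\kappa_q$ exists and $\kappa_q\geq\kappa_6>0$. It follows that $\kappa_q$ is continuous in $q$, and so is
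\[
M(q):=\kappa_q^{-q-2}H_{q+2}(\kappa_q)=-q\,\kappa_q^{-q-1}H_{q-1}(\kappa_q).
\]
The number $w=\kappa_6^2$ is the middle root of $w^3-15w^2+45w-15$, and it lies in $(3.56,3.58)$. Hence
\[
M(6)=6(10w-w^2-15)/w^3>47.5/45.9>1.
\]
The number $w=\kappa_7^2$ is the middle root of $w^3-21w^2+105w-105$, and it lies in $(5.6,5.7)$. Hence
\[
M(7)=7(15w^2-w^3-45w+15)/w^4<524/983<1.
\]
Thus $M(q)=1$ for some $q\in(6,7)$, and we take $p=q+2$.
\end{proof}

We fix such a pair $(p,\kappa)$. Theorem~\ref{thm:main} will be proved for any choice, which implies that $p$ is unique. Interpolating $\log M$ between integer values of $q$ gives $p\approx8.05$ and $\kappa\approx1.91$. These approximations are not used in any proof.

\section{A verification theorem}\label{sec:ver}
We describe the problem with $c=0$ by three functions. The advantage of having a start-up of age $a$ in progress, compared with being off, is $D(x,a)$. The advantage of being in operation is $y(x)$. The rate at which value is lost by staying off is $f(x)$.

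\begin{defn}\label{def:triple}
A \emph{verification triple} consists of bounded, non-negative Lipschitz functions $f$ and $y$ on $I$ and $D$ on $I\times[0,d]$, all convex and non-decreasing in $x$, such that:
\begin{enumerate}[a)]
\item $\psi^+\leq f\leq1$, and $f$ decays exponentially as $x\to-\infty$.
\item $D(\cdot,0)=0$, $D(r,a)=a$ and $y(r)=d+1/\lambda$.
\item The functions $y'$ and $D_x(\cdot,a)$ are Lipschitz on bounded sets, uniformly in $a$, and almost everywhere
\begin{align}
\mcL D&=f\ett_{[D>0]},\label{ekv:D}\\
\tfrac12D_{xx}(\cdot,d)+\lambda\big(y-D(\cdot,d)\big)&=f\ett_{[D(\cdot,d)>0]},\label{ekv:E}\\
\tfrac12y''&=(f-\psi)\ett_{[y>0]}.\label{ekv:y}
\end{align}
\item For each $x$, the function $D(x,\cdot)$ is quasi-concave and $D(x,a)/a$ is non-increasing in $a$. Furthermore,
\begin{equation}\label{ekv:shape}
D(x,a)\leq af(x)\leq\E_x[D(X_a,a)],\qquad y(x)\leq\big(1+\tfrac1{\lambda d}\big)D(x,d).
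\end{equation}
\end{enumerate}
\end{defn}

Given a verification triple, we put $D(x,\off):=0$ and $D(x,\on):=y(x)$. For every state $z$ and every control $u$ we define
\[
g(x,z):=\big(f(x)-\psi(x)\ett_{[z=\on]}\big)\ett_{[D(x,z)=0]}\geq0,\qquad
\Lambda(u):=\E\bigg[\int_0^\infty g(X_t,Z_t)dt+\sum_{\tau_j<\infty}D(X_{\tau_j},Z^j)\bigg].
\]

\begin{thm}\label{thm:ver}
Let $(f,D,y)$ be a verification triple and let $\rho:=d+1/\lambda-\E[\int_0^\zeta(f-\psi^+)(X_t)dt]$. Then $\rho$ is finite and $\mcR(u)=\rho+\Lambda(u)$ for every $u\in\mcU$.
\end{thm}

\begin{proof}
Finiteness follows from a) and~\eqref{ekv:green}. The process $D(X_t,Z_t)$ starts from zero and is unchanged by start commands. It jumps by $y(X_{\eta_j})-D(X_{\eta_j},d)$ at $\eta_j$ and drops by $D(X_{\tau_j},Z^j)$ at $\tau_j$. Apply It\^o's formula between these times and compensate the jumps at the $\eta_j$. By \eqref{ekv:D}--\eqref{ekv:y}, the drift before $\zeta$ is
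\[
f(X_t)-\psi(X_t)\alpha_t-g(X_t,Z_t).
\]
The null sets in c) do not matter, since given $\mcG_{\sigma_j}$ the law of $X_{\sigma_j+a}$ has a density on $(-\infty,r)$ for $a>0$. After $\zeta$ the drift is given by the same expression, by b) and $f(r)=\psi(r)=1$. All martingale terms have bounded integrands. Hence
\begin{align*}
\E\bigg[\int_0^T\big(\psi^+(X_t)-\psi(X_t)\alpha_t\big)dt\bigg]
={}&\E[D(X_T,Z_T)]-\E\bigg[\int_0^{T\wedge\zeta}(f-\psi^+)(X_t)dt\bigg]\\
&+\E\bigg[\int_0^Tg(X_t,Z_t)dt+\sum_{\tau_j\leq T}D(X_{\tau_j},Z^j)\bigg].
\end{align*}
If $\mcR(u)=\infty$, then $\Lambda(u)=\infty$ because $D$ is bounded. If $\mcR(u)<\infty$, then $\Prob[(X_T,\alpha_T)=(r,1)]\to1$ along some sequence $T\to\infty$. Along this sequence $\E[D(X_T,Z_T)]\to d+1/\lambda$, and monotone convergence gives the result.
\end{proof}

\section{Existence}\label{sec:exist}
The main difficulty is to obtain the shape properties in Definition~\ref{def:triple}. We replace the fixed part of the lag by $n$ observed exponential stages, an idea borrowed from~\cite{Carr}, and solve the resulting system by a fixed point argument within a class of functions of suitable shape.

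Let $\mcK$ be the set of continuous functions $w$ on $I$, of at most linear growth, such that $w\leq w(r)=1$, $\limsup_{x\to-\infty}w(x)\leq0$, and $w(x)-kx$ is quasi-convex for every $k\geq0$. Note that $\psi\in\mcK$. For $\delta>0$, $w\in\mcK$ and a bounded, continuous, non-decreasing $h\geq0$, define
\begin{align*}
Q_\delta w(x)&:=\frac1\delta\E_x\bigg[\int_0^\infty e^{-t/\delta}w(X_t)dt\bigg],\\
\mcS_\delta(w,h)(x)&:=\frac1\delta\sup_\tau\E_x\bigg[\int_0^\tau e^{-t/\delta}w(X_t)dt-e^{-\tau/\delta}h(X_\tau)\bigg].
\end{align*}
By the theory of optimal stopping in one dimension~\cite{DayKar}, the function $v=\mcS_\delta(w,h)$ is continuous and, in the sense of distributions on $(-\infty,r)$,
\begin{equation}\label{ekv:obst}
\tfrac\delta2v''\leq v-w,\qquad\text{with equality on }\{h+\delta v>0\}.
\end{equation}
Directly from the definition, $v\geq-h/\delta$ and $Q_\delta w\leq v\leq Q_\delta w^+$. In particular, $v$ is bounded and $v(r)=1$.

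\begin{lem}\label{lem:K}
Let $w\in\mcK$ and $v=\mcS_\delta(w,h)$. Then $w^+$ is convex and non-decreasing, $v^+\geq w^+$, and $v\in\mcK$.
\end{lem}

\begin{proof}
Quasi-convexity and the condition at $-\infty$ imply that $w^+$ is non-decreasing. Let $w(x)>0$ and $x_1<x<x_2$. The chord of $w$ over $[x_1,x_2]$ then has a slope $k\geq0$. Quasi-convexity of $w(z)-kz$ shows that $w(x)$ does not exceed the chord. It follows that $w$ has a global supporting line at each $x<r$ with $w(x)>0$. Thus $w^+$ is convex. As $X$ is a martingale, we also get $v\geq Q_\delta w\geq w$ on $\{w>0\}$.

Since $v\leq Q_\delta w^+$, it remains to show that $v(x)-kx$ is quasi-convex, and it is enough to consider $k>0$. Otherwise there are an affine function $\ell$ of slope $k$ and points $x_1<x_2<x_3$ such that $v<\ell$ at $x_1$ and $x_3$, while $v>\ell$ at $x_2$. Let $J_i$ be the component of $\{v\neq\ell\}$ that contains $x_i$. These intervals are bounded because $v$ is bounded.

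If $w\geq\ell$ on $J_1$, then by~\eqref{ekv:obst} the function $v-\ell$ is concave on $J_1$. It is negative there and zero at the endpoints, which is impossible. So $w<\ell$ somewhere in $J_1$. The same holds for $J_3$, where we use $w(r)=v(r)$ if $r\in J_3$. For $x\in J_2$ we have
\[
-h(x)/\delta\leq-h(x_1)/\delta\leq v(x_1)<\ell(x_1)<\ell(x)<v(x).
\]
Hence~\eqref{ekv:obst} is an equality on $J_2$, and the same argument shows that $w>\ell$ somewhere in $J_2$. This contradicts $w\in\mcK$.
\end{proof}

\begin{thm}\label{thm:exist}
There exists a verification triple.
\end{thm}

\begin{proof}
Fix $n\geq1$ and let $\delta:=d/n$. Put $\delta_j:=\delta$ for $j<n$ and $\delta_n:=1/\lambda$.

\medskip
\noindent\textbf{Step 1} We first set up the fixed point. Let $h_1,\ldots,h_n:I\to[0,d]$ be continuous and non-decreasing, and let $h_0:=0$. Define
\[
v_{n+1}:=\psi,\qquad v_j:=\mcS_{\delta_j}(v_{j+1},h_j)\quad(j=n,\ldots,0),\qquad
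D_j:=\sum_{i<j}\delta_iv_i\quad(j=0,\ldots,n+1),
\]
and $\hat h_j(x):=\sup_{z\leq x}D_j^+(z)$ for $1\leq j\leq n$. Lemma~\ref{lem:K} and the bounds preceding it give
\begin{equation}\label{ekv:mono}
Q_\delta^nQ_{1/\lambda}\psi^+\geq v_0=v_0^+\geq v_1^+\geq\cdots\geq v_{n+1}^+=\psi^+,\qquad -\lambda d\leq v_j\leq1\quad(j\leq n).
\end{equation}
For $j<n$, \eqref{ekv:obst} yields $v_j''\leq2(1+\lambda d)/\delta$. As $v_j$ is bounded on a left half-line, this implies $v_j'\leq L$ for a constant $L$ that does not depend on $h$. Hence $\hat h_j$ is non-decreasing and $dL$-Lipschitz, with values in $[0,d]$.

The $n$-tuples of functions with these three properties form a convex set that is compact for locally uniform convergence. The map $h\mapsto\hat h$ is continuous on this set. Indeed,
\[
|\mcS_\delta(w,h)-\mcS_\delta(\tilde w,\tilde h)|(x)\leq Q_\delta|w-\tilde w|(x)+\delta^{-1}\E_x\Big[\sup_{t\geq0}e^{-t/\delta}|h-\tilde h|(X_t)\Big],
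\]
and by~\eqref{ekv:mono} we have $D_j^+(z)\to0$ as $z\to-\infty$, uniformly in $h$. The Schauder--Tychonoff theorem gives a fixed point, which we use from now on.

\medskip
\noindent\textbf{Step 2} We show by induction on $j\leq n+1$ that $D_j$ is non-negative, convex and non-decreasing, and that
\begin{equation}\label{ekv:Dj}
\tfrac12D_j''\leq v_0-v_j,\qquad\text{with equality on }\{D_j>0\}.
\end{equation}
For $j=0$ equality holds everywhere. Suppose that the claim holds for some $j\leq n$. Then $h_j=D_j$, so $D_{j+1}=h_j+\delta_jv_j\geq0$. By~\eqref{ekv:obst}, $\frac12\delta_jv_j''\leq v_j-v_{j+1}$, with equality on $\{D_{j+1}>0\}$. For $j\geq1$, \eqref{ekv:mono} and $D_j\geq0$ give
\begin{equation}\label{ekv:avg}
v_j^+\leq D_j/(j\delta)\leq v_0,
\end{equation}
so that $\{D_{j+1}>0\}\subset\{D_j>0\}$. Adding the two differential relations proves~\eqref{ekv:Dj} for $j+1$. Since $v_0\geq v_{j+1}$, the non-negative function $D_{j+1}$ is convex on each interval where it is positive, and hence convex. Being bounded, it is also non-decreasing.

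\medskip
\noindent\textbf{Step 3} We let $n\to\infty$. Put $f^n:=v_0$ and $y^n:=D_{n+1}$, and let $D^n(x,\cdot)$ interpolate linearly the values $D_j(x)$ at the ages $j\delta$, $0\leq j\leq n$. We have
\[
-\lambda d\leq D^n_a\leq1,\qquad0\leq\tfrac12D^n_{xx}\leq1+\lambda d,\qquad0\leq\tfrac12(y^n)''\leq1-\psi.
\]
The function $f^n$ is convex and non-decreasing, with $f^n\geq\psi$ and equality at $r$. All three sequences are thus uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to a triple $(f,D,y)$, which satisfies b) and the regularity in c).

The operator $Q_\delta^j$ evaluates $X$ at an independent gamma distributed time, which tends to $a$ in probability when $j\delta\to a$. Hence~\eqref{ekv:mono} gives $\psi^+(x)\leq f(x)\leq\E_x[Q_{1/\lambda}\psi^+(X_d)]$, and a) follows.

By~\eqref{ekv:mono}, once a slope $v_j(x)$ is non-positive, so are all later slopes. Thus $D^n(x,\cdot)$ is quasi-concave. By~\eqref{ekv:avg}, $D_j/j$ is non-increasing for $1\leq j\leq n$, and
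\[
D_j\leq j\delta v_0\leq j\delta\,Q_\delta^jv_j^+\leq Q^j_\delta D_j,\qquad D_{n+1}\leq\big(1+\tfrac1{\lambda d}\big)D_n.
\]
These properties pass to the limit and give d).

Finally, $v_j=D^n_a$ on the $j^{\rm th}$ age interval and $v_n=\lambda(D_{n+1}-D_n)$. The equalities in~\eqref{ekv:Dj} therefore give \eqref{ekv:D}--\eqref{ekv:y}, in the sense of distributions, on the open sets where $D$, $D(\cdot,d)$ and $y$, respectively, are positive. On the corresponding zero sets the derivatives vanish almost everywhere, and $y=0$ where $D(\cdot,d)=0$. This proves c).
\end{proof}

\section{The restart boundary}\label{sec:bdry}
We fix a verification triple and define
\[
b:=\inf\{x:f(x)>0\}\in[-\infty,0],\qquad A(x):=\sup\{a\leq d:D(x,a)>0\}\quad(x>b),
\]
with $\sup\emptyset:=0$. By Theorem~\ref{thm:ver}, nothing is lost by staying off below $b$, and the graph of $A$ marks where a start-up should be cancelled. We will determine the behavior of $f$ and $A$ near $b$.

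By~\eqref{ekv:shape}, $D=0$ for $x\leq b$. The function $A$ is non-decreasing. It is also positive. Indeed, if $D(x,\cdot)\equiv0$ and $z<x$, then~\eqref{ekv:shape} gives $f(z)\leq\Prob_z[X_a>x]\to0$ as $a\to0$, so that $x\leq b$. Since $D(x,a)/a$ is non-increasing, $D(x,a)>0$ for $0<a<A(x)$. We put
\[
F(x):=2\int_{-\infty}^x(x-z)f(z)dz,\qquad P(x,a):=F(x)-D(x,a),
\]
so that $\mcL P=f\ett_{[D=0]}$.

\begin{lem}\label{lem:xbar}
There is an $\bar x\in(b,r)$ with $D(\bar x,d)=0$.
\end{lem}

\begin{proof}
Suppose not. Then $\mcL P=0$ on $(-\infty,r)\times(0,d)$. Hence $F=P(\cdot,0)$ is real analytic, and $b=-\infty$. By~\eqref{ekv:y} we have $\frac12y''\geq-\psi(-1)>0$ where $y>0$ and $x<-1$. As $y$ is bounded and non-decreasing, it vanishes on a half-line $(-\infty,x_1]$.

By~\eqref{ekv:E}, the function $P(\cdot,d)$ is strictly concave on this half-line. It tends to zero at $-\infty$, so it is negative there. For some $\varepsilon>0$ we thus have
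\[
F(x)=\E_x[P(X_d,d\wedge\zeta)]\leq-\varepsilon\,\Prob_x\big[x_1-2\leq X_d\leq x_1-1\big]+C\,\Prob_x\Big[\sup_{t\leq d}X_t\geq x_1\Big].
\]
By Gaussian tail estimates the first term dominates as $x\to-\infty$. This contradicts $F\geq0$.
\end{proof}

For $x\leq\bar x$ and $a>d$ we set $P(x,a):=F(x)$. Then $P$ is a profile in the following sense, and it remains one if $\bar x$ is decreased within $(b,r)$.

\begin{defn}
A \emph{profile} with tip $b\in[-\infty,\bar x)$ is a bounded Lipschitz function $P$ on $(-\infty,\bar x]\times[0,\infty)$, with $P_{xx}$ locally bounded, such that:
\begin{enumerate}[a)]
\item The trace $F:=P(\cdot,0)$ is convex and $C^1$, vanishes for $x\leq b$ and is positive for $x>b$. Moreover, $P(x,a)\to0$ as $x\to-\infty$, uniformly in $a$.
\item There is a non-decreasing $A:(b,\bar x]\to(0,\infty)$ such that $P<F$ on $\{x>b,\ 0<a<A(x)\}$ and $P=F$ elsewhere.
\item $\mcL P\geq0$, with equality on $\{P<F\}$.
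\item $P(x,\cdot)$ is quasi-convex for every $x$.
\end{enumerate}
\end{defn}

Equation~\eqref{ekv:p} provides a self-similar profile. Define
\[
P^*(x,a):=\begin{cases}a^{p/2}H_p(x/\sqrt a)&\text{if }a>0\text{ and }x>\kappa\sqrt a,\\(x^+)^p&\text{otherwise.}\end{cases}
\]
For $x>0$ we have $P^*(x,a)=x^p\,\Pi(a/x^2)$, where $\Pi:=P^*(1,\cdot)$.

\begin{lem}\label{lem:star}
For all $k>0$ and $s<\bar x$, the function $k^pP^*(x-s,a)$ is a profile with tip $s$.
\end{lem}

\begin{proof}
By \eqref{ekv:p} and~\eqref{ekv:rec}, $H_p(\kappa)=\kappa^p$ and $H_p'(\kappa)=p\kappa^{p-1}$. So $P^*$ and $P^*_x$ are continuous across the curve $x=\kappa\sqrt a$. To the right of this curve, Hermite's equation gives
\[
P^*_a=-\tfrac12P^*_{xx}=-\tfrac12p(p-1)a^{p/2-1}H_{p-2}(x/\sqrt a),
\]
which is bounded on bounded sets. Since $\kappa$ is the second largest zero of $H_{p-2}$, the function $P^*(x,\cdot)$ first decreases strictly from $x^p$, and then increases strictly until it returns to $x^p$ at $a=x^2/\kappa^2$. To the left of the curve, $\mcL P^*=\frac12p(p-1)(x^+)^{p-2}\geq0$.
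\end{proof}

The next two results concern arbitrary profiles.

\begin{lem}\label{lem:zeros}
Let $P$ be a profile with tip $b$, and let $b<x<\bar x$. Then $P(x,\cdot)$ takes negative values. Furthermore, $\{a:P(x,a)<\phi(a)\}$ is an interval for every function $\phi$ whose supremum norm and Lipschitz constant are sufficiently small.
\end{lem}

\begin{proof}
Let $m(z):=\min_aP(z,a)$ for $z>b$. The minimum is attained only where $P<F$. We claim that $m$ is concave. Otherwise there is an affine function $\ell(z)$ such that the minimum of $P-\ell$ over some strip $[z_1,z_2]\times[0,\infty)$, $z_1>b$, is not attained on the lateral sides. At a rightmost minimum point we have $P<F$. The strong maximum principle then makes $P-\ell$ constant on a horizontal segment centered at that point, a contradiction.

We have $m\leq F$ and $m(z)\to0$ as $z\searrow b$. If $b$ is finite, then also $F'(b)=0$. In either case, concavity implies that $m$ is non-increasing and non-positive. Suppose that $m(x)=0$. Then $m=0$ on $(b,x]$. For $z\in(b,x)$, the strong maximum principle propagates a zero of $P(z,\cdot)$ up to the age $A(z)$. This is impossible, since $P(z,A(z))=F(z)>0$. Hence $m(x)<0$.

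Let $a_0$ minimize $P(x,\cdot)$. Let $a_1$ be the largest zero of $P(x,\cdot)$ below $a_0$, and let $a_2>a_0$ be its largest zero. Near $(x,a_1)$ and $(x,a_2)$ we have $P<F$, so $P$ is smooth and $\mcL P_a=0$ there. By quasi-convexity, $P_a\leq0$ near the first point and $P_a\geq0$ near the second. If $P_a(x,a_i)=0$, the strong maximum principle gives $P(x,a)=0$ for $a$ slightly larger than $a_i$, contrary to the choice of $a_i$. So both zeros are simple, and by quasi-convexity there are no others. Since $P(x,\cdot)$ is constant for large $a$, the last assertion follows.
\end{proof}

The following comparison result is the central step. Only the traces of the two profiles are assumed to be ordered.

\begin{prop}\label{prop:touch}
Let $P$ and $\tilde P$ be profiles with tips $b>\tilde b$ and traces $F\leq\tilde F$. Suppose that $\{a:P(\bar x,a)>\tilde P(\bar x,a)\}$ is an interval. Then $F<\tilde F$ on $[b,\bar x)$.
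\end{prop}

\begin{proof}
Let $U:=P-\tilde P$ and $\varepsilon:=\tilde F(b)/2>0$. Suppose that the conclusion fails, and let $x_1\in(b,\bar x)$ be the smallest point of $[b,\bar x)$ with $U(x_1,0)=0$.

\medskip
\noindent\textbf{Step 1} We show that any point $(x,a)$ with $U(x,a)>0$ is joined to the line $\{x=\bar x\}$ by the graph of a continuous function of increasing age, along which $U>0$.

Where $U>0$ we have $\tilde P<P\leq F\leq\tilde F$. Hence $\mcL\tilde P=0$ and $\mcL U\geq0$ there, and the age is bounded on this set. Stop the process $(x+B_t,a+t)$ when $U$ vanishes or the first coordinate reaches $\bar x$. The stopping time is bounded, and up to that time $U$ is a bounded submartingale along the process. So $U$ is still positive at the stopping time with positive probability, and any such trajectory will do.

\medskip
\noindent\textbf{Step 2} We construct two paths and the region between them. By Lemma~\ref{lem:zeros}, the function $U(b,\cdot)=-\tilde P(b,\cdot)$ is positive somewhere. Apply Step 1 to such a point and discard the part of the path before its last visit to $b$. Extend the rest by the constant $b$ for smaller ages and by the constant $\bar x$ for larger ages. This defines a continuous $\gamma_1:[0,\infty)\to[b,\bar x]$, which first reaches $\bar x$ at some age $a_1$.

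Near $(x_1,0)$ we have $\mcL U=0$. Also $U(x_1,0)=0$, and $U(\cdot,0)<0$ just to the left of $x_1$. By the strong maximum principle, $U$ is positive at points arbitrarily close to $(x_1,0)$, and these points have positive age. Join $(x_1,0)$ to one of them by a line segment on which $U\geq-\varepsilon$. Continue by Step 1 until $\bar x$ is reached, at some age $a_2$, and extend by the constant $\bar x$. This defines $\gamma_2$.

Let $a^*\in(0,a_1]$ be the first age at which $\gamma_1=\gamma_2$, and let
\[
G:=\{(x,a):0\leq a\leq a^*,\ \gamma_1(a)\leq x\leq\gamma_2(a)\}.
\]
By the interval assumption, $U(\bar x,a)>0$ for $a$ between $a_1$ and $a_2$. Consequently,
\begin{equation}\label{ekv:paths}
U(\gamma_i(a),a)\geq-\varepsilon\qquad\text{whenever }i\in\{1,2\},\ a\leq a^*\text{ and }\gamma_i(a)>b.
\end{equation}

\medskip
\noindent\textbf{Step 3} We minimize $U$ over the compact set $G$, which contains $[b,x_1]\times\{0\}$. Let $\mu$ be the minimum. Since $F'(b)=0<\tilde F'(b)$, we have $\mu<U(b,0)=-2\varepsilon$. On the line $\{x=b\}$ we have $U\geq-\tilde F(b)=-2\varepsilon$. Together with~\eqref{ekv:paths}, this shows that every minimum point $(x,a)$ satisfies $\gamma_1(a)<x<\gamma_2(a)$. Choose one with $x$ as large as possible, and let $A$ be the boundary associated with $P$. There are three cases.

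If $a<A(x)$, then $\mcL U=-\mcL\tilde P\leq0$ near $(x,a)$. The strong maximum principle gives a minimum point further to the right, a contradiction.

If $a\geq A(x)$ and $x\leq x_1$, then $U(x,0)=F(x)-\tilde F(x)\leq F(x)-\tilde P(x,a)=\mu$. So $(x,0)$ is also a rightmost minimum point, and the first case applies.

If $a\geq A(x)$ and $x>x_1$, then $\gamma_2(a')=x$ for some $a'<a$. Since the two paths meet, one of them also equals $x$ at some age $a''\in(a,a^*]$. By~\eqref{ekv:paths},
\[
\tilde P\leq P+\varepsilon\leq F(x)+\varepsilon\qquad\text{at }(x,a')\text{ and }(x,a'').
\]
Quasi-convexity gives $\tilde P(x,a)\leq F(x)+\varepsilon=P(x,a)+\varepsilon$. Thus $\mu\geq-\varepsilon$, which is again a contradiction.
\end{proof}

We now return to the profile $P$ obtained from the verification triple. After decreasing $\bar x$ slightly, we may apply Lemma~\ref{lem:zeros} to $P(\bar x,\cdot)$. The lemma also applies to $\Pi$.

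\begin{thm}\label{thm:bdry}
We have $-\infty<b<0$ and
\[
f(x)\asymp(x-b)^{p-2},\qquad A(x)\asymp(x-b)^2\qquad\text{for }b<x\leq r.
\]
\end{thm}

\begin{proof}
Let $\Phi:=F^{1/p}$. The corresponding function for $k^pP^*(x-s,a)$ is $k(x-s)^+$. We slide such lines until they touch $\Phi$.

\medskip
\noindent\textbf{Step 1} We bound $\Phi$ from below. For $k>0$, let $s:=\max_{x\leq\bar x}(x-\Phi(x)/k)$, attained at $x_1\geq s$. Then $k(x-s)^+\leq\Phi(x)$, with equality at $x_1$. Since $\Phi(\bar x)>0=\Phi(-\infty)$, we have $x_1<\bar x$ for small $k$, and
\[
k(\bar x-s)=\min_{x\leq\bar x}\{\Phi(x)+k(\bar x-x)\}\to0\qquad\text{as }k\to0.
\]
The function $k^pP^*(\bar x-s,\cdot)$ has supremum norm at most $C(k(\bar x-s))^p$ and Lipschitz constant at most $Ck^2(k(\bar x-s))^{p-2}$. By Lemma~\ref{lem:zeros}, for small $k$ the set where it exceeds $P(\bar x,\cdot)$ is an interval. If $s>b$, then Proposition~\ref{prop:touch} excludes the contact at $x_1$. Hence $s\leq b$. In particular, $b$ is finite and $\Phi(x)\geq k(x-b)$ on $[b,\bar x]$.

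\medskip
\noindent\textbf{Step 2} We bound $\Phi$ from above. For $k>0$, let $s:=\min_{b\leq x\leq\bar x}(x-\Phi(x)/k)$, attained at $x_1$. Then $\Phi(x)\leq k(x-s)^+$, with equality at $x_1$. For large $k$ we have $x_1<\bar x$ and $b-1\leq s\leq b$. With $a=(\bar x-s)^2t$, the inequality $P(\bar x,a)>k^pP^*(\bar x-s,a)$ reads
\[
\Pi(t)<\big(k(\bar x-s)\big)^{-p}P\big(\bar x,(\bar x-s)^2t\big).
\]
By Lemma~\ref{lem:zeros}, this defines an interval when $k$ is large. If $s<b$, then Proposition~\ref{prop:touch} again excludes the contact at $x_1$. Hence $s=b$.

We have shown that $F(x)\asymp(x-b)^p$ on $(b,\bar x]$. Since $f$ is non-decreasing,
\[
F(b+\varepsilon)\leq\varepsilon^2f(b+\varepsilon)\leq F(b+2\varepsilon).
\]
This gives the estimate for $f$ near $b$, and by monotonicity on all of $(b,r]$. As $f\geq\psi^+$ and $\psi$ grows at least linearly to the right of zero, we must have $b<0$.

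\medskip
\noindent\textbf{Step 3} We bound $A$ from below. Let $b+\varepsilon\leq\bar x$ and $a:=A(b+\varepsilon)=:\theta\varepsilon^2$. Then $D(\cdot,a)=0$ on $(-\infty,b+\varepsilon]$. With $B^*_\theta:=\sup_{t\leq\theta}B_t$, \eqref{ekv:shape} and Brownian scaling give
\[
f(b+\varepsilon/2)\leq\E_{b+\varepsilon/2}\big[f(X_a)\ett_{[X_a>b+\varepsilon]}\big]\leq C\varepsilon^{p-2}\,\E\big[(1+B^*_\theta)^{p-2}\ett_{[B^*_\theta>1/2]}\big].
\]
The left side is at least $\varepsilon^{p-2}/C$, and the last expectation tends to zero with $\theta$. So $\theta$ is bounded away from zero. Monotonicity extends the bound to $(b,r]$.

\medskip
\noindent\textbf{Step 4} We bound $A$ from above. Suppose that $A(b+\varepsilon_n)/\varepsilon_n^2\to\infty$, so that $\varepsilon_n\to0$. Choose $t_n\to0$ with $\varepsilon_n/t_n\to0$ and $t_n^2\leq A(b+\varepsilon_n)$, and define
\[
P_n(x,a):=t_n^{-p}P(b+t_nx,t_n^2a)\qquad\text{on }[-2,2]\times[0,1].
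\]
These functions are uniformly bounded because $|P|\leq F+af$. From $\mcL P=f\ett_{[D=0]}$ we get $0\leq\mcL P_n\leq C(\varepsilon_n/t_n)^{p-2}\to0$. A subsequence therefore converges locally uniformly on $(-2,2)\times[0,1)$ to a function $P_\infty$ with $\mcL P_\infty=0$. The trace $P_\infty(\cdot,0)$ is real analytic and vanishes for $x<0$. By Step 1 it is positive for $x>0$, a contradiction.
\end{proof}

\section{Value function asymptotics}\label{sec:value}
We decrease $\bar x$ once more, so that $b<\bar x<0$, and put $\varepsilon_0:=(\bar x-b)/2$. For $0<\varepsilon\leq\varepsilon_0$, let $u^\varepsilon$ be the following rule. When the unit is off, give a start command as soon as $X\geq b+\varepsilon$. After a start command, give an off command at the first later time at which $D(X_t,Z_t)=0$. If $X\geq b+\varepsilon$ at that time, the unit is thus restarted at once.

\begin{prop}\label{prop:trade}
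There is a constant $C_0$ such that for all $\varepsilon\in(0,\varepsilon_0]$:
\begin{enumerate}[(i)]
\item Every $u\in\mcU$ satisfies $\varepsilon\,\E[N]+\varepsilon^{1-p}\Lambda(u)\geq1/C_0$.
\item For every initial point in $I$, the rule $u^\varepsilon$ belongs to $\mcU$ and satisfies $\E[N]\leq C_0/\varepsilon$ and $\Lambda(u^\varepsilon)\leq C_0\varepsilon^{p-1}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Choose $K$ such that $A(x)\leq K(x-b)^2$. For $x\leq\bar x$ we have $D(x,d)=y(x)=0$ and $\psi(x)<0$. Hence, whatever the state of the unit,
\begin{equation}\label{ekv:stale}
g(X_t,Z_t)\geq f(X_t)\quad\text{if }b<X_t\leq\bar x\text{ and no }\sigma_j\text{ lies in }\big(t-K(X_t-b)^2,t\big].
\end{equation}
Consider the time that $X$ spends in $[b+\varepsilon,b+2\varepsilon]$. By~\eqref{ekv:green}, its mean is at least $\varepsilon/C$. The part that lies within $4K\varepsilon^2$ after some start command has length at most $4K\varepsilon^2N$. On the remaining part, $g\geq f(b+\varepsilon)$ by~\eqref{ekv:stale}. Therefore
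\[
\varepsilon/C\leq4K\varepsilon^2\,\E[N]+\Lambda(u)/f(b+\varepsilon),
\]
and the claim follows from Theorem~\ref{thm:bdry}.

(ii) Under $u^\varepsilon$ we have $D(X_{\tau_j},Z^j)=0$ for all $j$. For almost every $t$, the rate $g(X_t,Z_t)$ vanishes unless the unit is off and $b<X_t<b+\varepsilon$. Once we know that $N<\infty$, \eqref{ekv:green} thus gives $\Lambda(u^\varepsilon)\leq C\varepsilon f(b+\varepsilon)\leq C\varepsilon^{p-1}$.

Let $x^*:=\max\{x:y(x)=0\}\in[\bar x,r)$. By Definition~\ref{def:triple}.d), off commands are given only when $X\leq x^*$. So every start command after the first is given at a point $x\in[b+\varepsilon,x^*]$. By Theorem~\ref{thm:bdry} there is a $\theta\in(0,1/2)$, independent of $x$ and $\varepsilon$, such that with $w:=\theta(x-b)$ we have $x+w<r$ and $w^2<A(x-w)$.

With conditional probability $q:=\Prob[\sup_{t\leq1}|B_t|<1]$, the signal stays within distance $w$ of $x$ for a time $w^2$ after the command. The start-up is then not cancelled during this time, which contributes at least $\theta^2/4$ to
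\[
\Gamma:=\int_0^\zeta(X_t-b)^{-2}\ett_{[X_t\geq b+\varepsilon/2]}dt.
\]
The intervals $[\sigma_j,\tau_j)$ are disjoint, so $\frac14q\theta^2\sum_{j\geq2}\Prob[\sigma_j<\infty]\leq\E[\Gamma]$. By~\eqref{ekv:green}, $\E[\Gamma]\leq C/\varepsilon$, uniformly in the initial point.
\end{proof}

We can now solve Problem 1.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $x_0<r$, and let $p\in(8,9)$ solve~\eqref{ekv:p}. Then:
\begin{enumerate}[(i)]
\item As $c\searrow0$,
\[
\lim_{T\to\infty}\big(V_0(T)-V_c(T)\big)=\mcR_c-\mcR_0\asymp c^{1-1/p}.
\]
\item As $c\searrow0$, we have $\E[N]\asymp c^{-1/p}$, uniformly over all controls with $\mcR(u)+c\,\E[N]\leq\mcR_c+c^{1-1/p}$.
\item As $k\to\infty$,
\[
\inf\{\mcR(u):u\in\mcU,\ N\leq k\text{ a.s.}\}-\mcR_0\asymp k^{1-p}.
\]
The same holds under the constraint $\E[N]\leq k$.
\item No control in $\mcU$ attains $\mcR_0$.
\end{enumerate}
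\end{thm}

\begin{proof}
Theorem~\ref{thm:ver} and Proposition~\ref{prop:trade}.(ii) show that $\mcR_0=\rho$. Thus $\mcR(u)-\mcR_0=\Lambda(u)$ for every control.

(i) The equality is Proposition~\ref{prop:horizon}. With $\varepsilon:=c^{1/p}$ we have
\[
\Lambda(u)+c\,\E[N]=c^{1-1/p}\big(\varepsilon^{1-p}\Lambda(u)+\varepsilon\,\E[N]\big).
\]
The bracket is at least $1/C_0$ for every control, and at most $2C_0$ for $u^\varepsilon$.

(ii) By (i), such a control satisfies $\Lambda(u)+c\,\E[N]\leq Cc^{1-1/p}$, which gives the upper bound. For the lower bound, apply Proposition~\ref{prop:trade}.(i) with $\varepsilon:=Lc^{1/p}$, where the constant $L$ is so large that $\varepsilon^{1-p}\Lambda(u)\leq1/(2C_0)$.

(iii) If $\E[N]\leq k$, then Proposition~\ref{prop:trade}.(i) with $\varepsilon:=1/(2C_0k)$ gives $\Lambda(u)\geq k^{1-p}/C$. It remains to construct a control with $N\leq k$ and $\Lambda(u)\leq Ck^{1-p}$.

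Let $\varepsilon_i:=2^{p+1+i}C_0/k$ for $i\geq1$. In phase $i$ we follow $u^{\varepsilon_i}$ until its next start command would bring the number of start commands in this phase above $2^{-i-1}k$. At that moment the unit is off, and phase $i+1$ begins. By Markov's inequality, a phase that has begun comes to an end with conditional probability at most $2^{-p}$. In the first phase with $\varepsilon_i>\varepsilon_0$ we instead wait until $X=r$ and start once. By~\eqref{ekv:green}, this contributes at most a constant to $\Lambda$, and hence at most $C\varepsilon_i^{p-1}$. For $k\geq2$ we obtain $N\leq k/2+1\leq k$ and
\[
\Lambda(u)\leq C\sum_{i\geq1}2^{-p(i-1)}\varepsilon_i^{p-1}\leq Ck^{1-p}.
\]

(iv) Let $u\in\mcU$. With positive probability $X$ visits $b$, and then infinitely many excursions above $b$ begin in a bounded time interval. Since $\sigma_j\to\infty$, one of them begins at a time $t_0$ that has a neighborhood free of start commands. By~\eqref{ekv:stale}, $g(X_t,Z_t)>0$ for all $t>t_0$ sufficiently close to $t_0$. Hence $\Lambda(u)>0$.
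\end{proof}

\begin{rem}
Under $u^\varepsilon$, a start-up that is completed before $\zeta$ requires $X$ to spend a time $d$ in $(b,r)$. By~\eqref{ekv:green}, the expected number of completed start-ups is therefore bounded uniformly in $\varepsilon$. The growth of $\E[N]$ is entirely due to commands that never change the operation mode.
\end{rem}

\begin{rem}
If the cost $c$ of a loop is split into non-negative charges for the start command and the off command, then the total charge changes by at most $c$. Theorem~\ref{thm:main}.(i) therefore holds with the same exponent for any such split.
\end{rem}

\begin{rem}
We have not shown that $(\mcR_c-\mcR_0)/c^{1-1/p}$ converges. The proof also does not cover discounting, a drift, or general lag distributions. The first two would require a replacement for the exact solution $P^*$, and the third a new proof of the shape properties in Definition~\ref{def:triple}.
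\end{rem}

\end{document}
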